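\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}

\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\title[The Critical Batch Size of BMStoGradMP]{The Critical Batch Size of Stochastic Gradient Matching Pursuit For Multiple Measurement Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Batched stochastic gradient matching pursuit for multiple measurement vectors (BMStoGradMP) recovers $L$ signals in $\R^n$ with a common support of size $k$, and reads only $b$ measurements of each signal to propose new indices. Its known guarantees require $b\gtrsim k$ for every $L$, although it is run with much smaller batches. In this paper, we determine how small the batch can be for Gaussian data with $L\gg\log n$. Let $\ell=\log(n/k)$ and $\mu=b/(2k\sqrt{\ell/b+\ell/L})$. If $\mu>1$, recovery is exact after $O(\log k)$ iterations. If $0<\mu<1$, it takes $(n/k)^{(1-\mu)^2+o(1)}$ iterations when the number of batches is a larger power of $n/k$, and superpolynomially many when it is a smaller power. The critical batch size therefore decreases like $2k\sqrt{\ell/L}$ and then saturates at $(4k^2\ell)^{1/3}$. With any batch size $b=o(k)$, the concatenated single vector algorithm needs $(n/k)^{1-o(1)}$ iterations, so the advantage of joint recovery is polynomial. All results concern the unmodified algorithms, with one sensing matrix reused at every iteration.
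\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In the multiple measurement vectors (MMV) problem \cite{cotter}, one observes $Y=AX^*$, where $A\in\R^{m\times n}$ is a sensing matrix and $X^*\in\R^{n\times L}$ has $k$ nonzero rows. The signal matrix is sought as the solution of
\begin{equation}\label{eqn:model}
\min_{X\in\R^{n\times L}}F(X)=\frac1{2m}\norm{Y-AX}_F^2,\quad\mbox{s.t.}\quad X\mbox{ has at most $k$ nonzero rows}.
\end{equation}
Greedy methods such as CoSaMP \cite{cosamp} and its MMV version \cite{blanchard} use the gradient of $F$ to propose indices, solve a small least squares problem, and prune the result. When $n$ is large the gradient is the expensive step, and Stochastic Gradient Matching Pursuit (StoGradMP) \cite{nnw} computes it from a batch of $b$ rows. Qin, Li, Needell, Ma, Grotheer, Huang and Durgin \cite{qin} gave two extensions to \eqref{eqn:model}. The joint algorithm BMStoGradMP ranks the rows of the gradient by their norms, while the concatenated algorithm BCStoGradMP treats each column separately.

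The analysis in \cite{qin} leaves the role of joint sparsity unexplained. It compares the two algorithms through upper bounds on their contraction coefficients, which do not depend on $L$ and differ by a constant factor. For Gaussian matrices these bounds are void unless $b\gtrsim k$, whereas the experiments in \cite{qin} include batches of size $1$ and $10$ with $k=70$ and $90$. This raises a natural question: \emph{can additional measurement vectors replace rows in the batch, and how far?}

Several lines of work come close to this question. For hard thresholding, stochastic gradients have been analyzed with periodic full gradients \cite{shenli} and with sufficiently large mini-batches \cite{damadi}. Greedy selection from random subsets of the columns, rather than of the rows, is studied in \cite{hashemi}. For deterministic algorithms, the benefit of many measurement vectors was shown by average case analysis in \cite{gribonval,eldar}. Most relevant is the work of Ramesh, Murthy and Tyagi \cite{ramesh}. They prove that if each signal has its own independent $b\times n$ sensing matrix and $\log^2k\le b<k/2$, then $L\asymp(k/b)^2\log(k(n-k))$ signals are necessary and sufficient for support recovery, and that one thresholding step attains this order. For a common sensing matrix and large $L$, covariance based methods find the support from $\sqrt k$ rows up to logarithmic factors \cite{fengler}. To our knowledge, there is no convergence guarantee for StoGradMP or its MMV versions with Gaussian batches of size $o(k)$, and no lower bound on their number of iterations.

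In this paper, we answer the question for Gaussian $A$ and $X^*$, when $k$ is polynomially related to $n$ and $L\gg\log n$. Let $d=m/b$ be the number of batches, let $\ell=\log(n/k)$, and suppose that $b=o(k)$ and
\begin{equation}\label{eqn:mu}
\mu_n:=\frac{b}{2k\sqrt{\ell\,(1/b+1/L)}}\longrightarrow\mu,\qquad \theta:=(1-\mu)_+^2.
\end{equation}
The number $T^*$ of iterations that BMStoGradMP needs for exact recovery behaves as follows, where $\gamma>0$ is any constant.
\begin{enumerate}[(i)]
\item If $\mu>1$, then $T^*=O(\log k)$.
\item If $0<\mu\le1$ and $d\ge(n/k)^{\theta+\gamma}$, then $T^*=(n/k)^{\theta+o(1)}$.
\item If $0<\mu<1$ and $d\le(n/k)^{\theta-\gamma}$, then $T^*$ exceeds every power of $n$.
\item If $\mu=0$, then $T^*\ge(n/k)^{1-o(1)}$. The same lower bound holds for BCStoGradMP whatever the value of $\mu$.
\end{enumerate}
The upper bounds assume $m\gg k\ell$ and the lower bounds assume at most $m\gg k\ell^3$. The threshold $\mu=1$ is at $b\sim2k\sqrt{\ell/L}$ for moderate $L$, whose order agrees with \cite{ramesh}. Unlike in that model, the gain from $L$ stops: the threshold never falls below $(4k^2\ell)^{1/3}$.

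The difficulty is that every least squares step reads all $m$ rows, so that no batch is independent of the iterate. For the upper bound, we use that this step depends on $A$ only through $A^TA$, which leaves the unused rows uniformly rotated. For the lower bound, we use that a column of $A$ which has never been proposed affects the iterate only through $Y$, and we sum over all possible orders of discovery. Conditioning of this kind is familiar from message passing \cite{bayati,vamp}, and the summation is in the spirit of witness arguments \cite{moser}. The form $(1-\mu)^2$ of the exponent is that of sparse Gaussian mixtures \cite{donohojin}.

\textbf{Organization.} Section~\ref{sec:pre} gives the model, the algorithms and the probabilistic tools. Section~\ref{sec:batch} introduces the critical batch size. Upper and lower bounds are proved in Sections~\ref{sec:conv} and \ref{sec:stag}. Section~\ref{sec:comp} combines them and compares the joint and concatenated algorithms, and Section~\ref{sec:con} concludes.

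\section{Preliminaries}\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms, and $\langle U,V\rangle=\Tr(U^TV)$. A single subscript, as in $A_\tau$ or $X_J$, selects rows, and $A_{\cdot,J}$ selects columns. The projection $\cP_J$ sets the rows outside $J$ to zero. The letters $c,C$ denote positive constants.

\subsection{Gaussian Model}
The following assumption is in force throughout. It is the model of the synthetic experiments in \cite{qin}, except that we do not normalize the columns of $A$.

\begin{assump}\label{ass}
The parameters $k,m,L,b$ depend on $n\to\infty$.
\begin{enumerate}[(a)]
\item $A$ has independent $N(0,1)$ entries. The matrix $X^*$ is independent of $A$ and vanishes outside a fixed set $S$ of $k$ rows, $X_S^*$ has independent $N(0,1/L)$ entries, and $Y=AX^*$.
\item $n^{c}\le k\le n^{1-c}$ for some $c>0$, and $4k\le m\le n$.
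\item The rows are split into $d=m/b$ fixed batches of size $b=o(k)$.
\end{enumerate}
\end{assump}

We set
\[
\ell=\log(n/k),\qquad r=\min\{k,L\},\qquad q=\lceil k/\ell^4\rceil,
\]
so that $\ell\asymp\log n\asymp\log k$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. An estimate holds \emph{with overwhelming probability} (w.o.p.) if, for each fixed $K$, it fails with probability at most $n^{-K}$ for large $n$, where implied constants may depend on $K$. All $O(\cdot)$ and $o(\cdot)$ terms are bounded by deterministic sequences, uniformly in the indices, batches and supports involved.

\subsection{Related Work}
Algorithm~\ref{alg} is \cite[Algorithm 8]{qin} for the problem \eqref{eqn:model}, with exact projections and without a stopping test. The \emph{score} $Z_j$ is, up to a common factor, the squared norm of the $j$-th row of the batch gradient. Ties are broken by a fixed order of the indices. BCStoGradMP applies Algorithm~\ref{alg} to each column of $Y$ separately.

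\begin{algorithm}
\caption{BMStoGradMP \cite{qin}}\label{alg}
\begin{algorithmic}
\State\textbf{Initialize:} $X^0=\mathbf{0}$, $\Lambda^0=\emptyset$.
\For {$t=0,1,2,\ldots$}
\State Draw a batch $\tau=\tau^t$ uniformly and independently
\State Score: $Z_j=\norm{A_{\tau,j}^T(Y_\tau-A_\tau X^t)}^2$ for $j=1,\ldots,n$
\State Propose: $\Gamma^t=$ the $2k$ indices with the largest scores
\State Merge: $\Omega^t=\Gamma^t\cup\Lambda^t$
\State Solve: $B^t=$ the minimizer of $F$ among matrices supported on the rows $\Omega^t$
\State Prune: $\Lambda^{t+1}=$ the $k$ indices in $\Omega^t$ with the largest rows of $B^t$
\State $X^{t+1}=\cP_{\Lambda^{t+1}}B^t$
\EndFor
\end{algorithmic}
\end{algorithm}

The contraction coefficient obtained in \cite{nnw,qin} is $\kappa=2\sqrt{\rho^+(\rho^+-\rho^-)}/\rho^-$. Here $\rho^-$ is the restricted strong convexity constant of $F$ and $\rho^+$ is the largest restricted smoothness constant of a batch, both of order $4k$. Under Assumption~\ref{ass}, w.h.p.\ $\rho^-\le1+o(1)$ and $\rho^+\ge\norm{A_{\tau,J}}_F^2/b^2\sim4k/b$ for a fixed $J$ of size $4k$. Hence $\kappa\to\infty$ in the whole range that we study.

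A \emph{state} is a set $\Omega\subseteq\{1,\ldots,n\}$ that is empty or has between $2k$ and $3k$ elements. There are at most $e^{3k\ell}$ states. Let $B(\Omega)$, $\Lambda(\Omega)$ and $X(\Omega)$ be the results of solving and pruning on $\Omega$, with $X(\emptyset)=\mathbf{0}$. Then $X^t=X(\Omega^{t-1})$, where $\Omega^{-1}=\emptyset$. The score of $j$ in state $\Omega$ on the batch $\tau$ equals $A_{\tau,j}^TM_\tau(\Omega)A_{\tau,j}$, where
\[
M_\tau(\Omega)=\big(Y_\tau-A_\tau X(\Omega)\big)\big(Y_\tau-A_\tau X(\Omega)\big)^T\in\R^{b\times b}.
\]
Note that $X(\Omega)$ is a function of $(A^TA,X^*)$, and also a function of $(A_{\cdot,\Omega},Y)$.

\subsection{Probabilistic Tools}
We use the following standard facts, in which $x\ge1$. See \cite{vershynin} for (P1) and (P2), and \cite{foucart} for (P4).

(P1) A $1$-Lipschitz function of a standard Gaussian vector is within $\sqrt{2x}$ of its mean with probability at least $1-2e^{-x}$. If $G$ is a standard Gaussian $p\times p'$ matrix, then $\E\norm{GX}\le\sqrt p\,\norm{X}+\norm{X}_F$ for fixed $X$, and with probability at least $1-2e^{-x}$,
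\[
\norm{GG^T-p'I}\le C\big(\sqrt{p'(p+x)}+p+x\big).
\]

(P2) Let $U$ be a \emph{Haar} $p\times b$ matrix, that is, uniform among matrices with orthonormal columns, with $b<p$. If $\PP(U\in\cA)\ge1/2$, then with probability at least $1-2e^{-x}$ there is $U_0\in\cA$ with $\norm{U-U_0}_F\le C\sqrt{x/p}$. The same holds for a standard Gaussian matrix with the bound $C\sqrt x$. If $P$ is a fixed orthogonal projection of rank at most $2k$ and $b\le k$, a net argument gives $\norm{PU}\le C\sqrt{(k+x)/p}$ with probability at least $1-2e^{-x}$.

(P3) For a symmetric matrix $N\neq0$ and a standard Gaussian vector $g$, let $Q_N=g^TNg-\Tr N$. Then
\begin{equation}\label{eqn:LM}
\PP\big(Q_N\ge2\norm{N}_F\sqrt x+2\norm{N}x\big)\le e^{-x}.
\end{equation}
This is \cite[Lemma 1]{laurent}, whose proof allows eigenvalues of either sign. If $\norm{N}\sqrt\ell=o(\norm{N}_F)$, then for each fixed $y>0$,
\begin{equation}\label{eqn:MD}
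\PP\big(Q_N\ge2y\norm{N}_F\sqrt\ell\big)=e^{-(y^2+o(1))\ell}.
\end{equation}
Indeed, diagonalizing $N$ gives $\ell^{-1}\log\E\exp(t\sqrt\ell\,Q_N/(2\norm{N}_F))\to t^2/4$ for every $t$, and the G\"artner--Ellis theorem \cite{dembo} applies.

(P4) Let $m/(k\ell)\to\infty$ and $\delta=C\sqrt{k\ell/m}$. If $\bar A$ consists of a fixed set of $\bar m\ge m/2$ rows of $A$, then w.o.p.\ $\Psi=\bar A/\sqrt{\bar m}$ satisfies
\begin{equation}\label{eqn:RIP}
\max_{|J|\le4k}\norm{\Psi_{\cdot,J}^T\Psi_{\cdot,J}-I}\le\delta,\qquad
\norm{\Psi_{\cdot,j}}^2=1+O(\sqrt{\ell/m})\ \mbox{ for all }j.
\end{equation}
When \eqref{eqn:RIP} holds for $\bar A=A$, every nonempty state satisfies
\begin{equation}\label{eqn:LS}
B(\Omega)=\cP_\Omega X^*+E(\Omega),\qquad E(\Omega)_\Omega=WX^*_{S\setminus\Omega},\qquad\norm{W}\le2\delta,
\end{equation}
where $W=A_{\cdot,\Omega}^\dagger A_{\cdot,S\setminus\Omega}$ and $E(\Omega)$ vanishes outside $\Omega$. We put $E(\emptyset)=\mathbf{0}$.

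\section{The Critical Batch Size}\label{sec:batch}
Define
\[
\sigma=bk\sqrt{1/b+1/L},\qquad h=2\sigma\sqrt\ell,
\]
so that $\mu_n=b^2/h$. Since $b\le k$, we have
\begin{equation}\label{eqn:sigma}
\sigma\ge k\sqrt b,\qquad\sigma\ge bk/\sqrt r.
\end{equation}
The first iteration explains these quantities. Conditioning first on $A$ and then on $A_{\tau,j}$ shows that the initial score of $j$ is distributed as
\begin{equation}\label{eqn:first}
\chi_b^2\,(\chi_b^2+\chi_{k-1}^2)\,\chi_L^2/L\quad(j\in S),\qquad\quad
\chi_b^2\,\chi_k^2\,\chi_L^2/L\quad(j\notin S).
\end{equation}
Here $\chi^2_b=\norm{A_{\tau,j}}^2$ in each occurrence, and the other chi-square variables are independent of it and of each other. The scores outside $S$ are thus centered at $bk$, and the $2k$-th largest lies about $h$ above this center. An index in $S$ has an advantage of about $b^2=\mu_nh$.

The \emph{critical batch size} $b^*$ is the positive solution of $\mu_n=1$, or equivalently of $b^3L=4k^2\ell\,(b+L)$. It satisfies
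\begin{equation}\label{eqn:bstar}
b^*\sim\left\{\begin{aligned}
&2k\sqrt{\ell/L}&&\mbox{if }\ell\ll L\ll(k^2\ell)^{1/3},\\
&(4k^2\ell)^{1/3}&&\mbox{if }L\gg(k^2\ell)^{1/3}.
\end{aligned}\right.
\end{equation}
The saturation comes from the factor $\chi_b^2$ in \eqref{eqn:first}. It is shared by all measurement vectors, so they cannot average it out.

The next lemma collects routine estimates. Its proof is in the Appendix.

\begin{lemma}\label{lem:basic}
Let $L/\ell\to\infty$. The following hold w.o.p.
\begin{enumerate}[(a)]
\item Every row of $X^*_S$ has norm $1+o(1)$, $\norm{X^*}^2=O(k/r)$, and $\norm{X^{*T}X^*}_F^2=(1+o(1))(k+k^2/L)$. Also $\norm{X^*_\Phi}=O(1+\sqrt{q\ell/L})$ for all $\Phi\subseteq S$ with $|\Phi|\le q$.
\item If also $b/\ell\to\infty$, then for every batch the matrix $M=M_\tau(\emptyset)$ satisfies $\Tr M=bk+o(h)$, $\norm{M}_F=(1+o(1))\sigma$ and $\norm{M}=o(\sigma/\sqrt\ell)$.
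\end{enumerate}
\end{lemma}

\section{Convergence Analysis}\label{sec:conv}
In this section we assume that
\begin{equation}\label{eqn:hypU}
L/\ell\to\infty,\qquad m/(k\ell)\to\infty,\qquad\mu_n\to\mu\in(0,\infty].
\end{equation}
The proofs use the definition of $\sigma$ only through the inequality $\sigma\ge bk\sqrt{1/b+1/L}$. If $\mu=\infty$, we may therefore enlarge $\sigma$ until $h=b^2/2$ and argue with $\mu=2$. So we take $\mu$ finite, and then \eqref{eqn:sigma} gives
\begin{equation}\label{eqn:rel}
h\asymp b^2,\qquad k\sqrt{b\ell}=O(b^2),\qquad k\sqrt{\ell/r}=O(b).
\end{equation}
In particular $b\ge k^{2/3}$ for large $n$. Let $S^t=S\setminus\Lambda^t$ be the set of missing indices and $s_t=|S^t|$. We bound the number of indices lost by pruning and the number gained from an unused batch.

\subsection{Pruning}
\begin{lemma}\label{lem:prune}
W.o.p., every nonempty state satisfies
\[
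|S\setminus\Lambda(\Omega)|\le|S\setminus\Omega|+C\min\big\{\delta^2|S\setminus\Omega|,\ \ell b/d\big\}.
\]
\end{lemma}

\begin{proof}
Assume \eqref{eqn:LS} and Lemma~\ref{lem:basic}(a). Call $j\in\Omega$ bad if the $j$-th row of $E(\Omega)$ has norm at least $1/4$, and let $N$ be the number of bad indices. If $j\in\Omega$ is not bad, its row in $B(\Omega)$ has norm above $1/2$ when $j\in S$ and below $1/4$ otherwise. Suppose that an index of $S\cap\Omega$ which is not bad is pruned. Then all of $\Lambda(\Omega)\setminus S$ is bad, so $|S\setminus\Lambda(\Omega)|=|\Lambda(\Omega)\setminus S|\le N$. Otherwise at most $N$ indices of $S\cap\Omega$ are pruned. In both cases $|S\setminus\Lambda(\Omega)|\le|S\setminus\Omega|+N$.

By \eqref{eqn:LS}, $N\le16\norm{E(\Omega)}_F^2\le C\delta^2|S\setminus\Omega|$. For the second bound, condition on $A$ and fix $\Omega$ and $J\subseteq\Omega$. The variable $\norm{W_JX^*_{S\setminus\Omega}}_F$ has mean at most $2\delta\sqrt{|J|}$, and it is a $(2\delta/\sqrt L)$-Lipschitz function of $\sqrt LX^*_S$. By (P1), all of $J$ is bad with probability at most $2\exp(-c|J|L/\delta^2)$. There are at most $e^{4k\ell}$ pairs $(\Omega,J)$, so w.o.p.\ $N\le C\delta^2k\ell/L$ in all states. Finally, $\delta^2k\ell/L=O(k^2\ell^2/(mL))=O(\ell b/d)$ by \eqref{eqn:rel}.
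\end{proof}

\subsection{Unused Batches}
Let $\cF_t$ be the $\sigma$-field generated by $X^*$, $A^TA$, the batches $\tau^0,\ldots,\tau^{t-1}$ and the matrices $A_{\tau^0},\ldots,A_{\tau^{t-1}}$. By induction, $\Omega^{t-1}$ and $X^t$ are $\cF_t$-measurable. Let $\bar A$ consist of the $\bar m$ rows that lie in none of these batches. Its Gram matrix $\bar A^T\bar A$ is also $\cF_t$-measurable.

For $t\le d/2$, let $\cE_t\in\cF_t$ be the event that the conclusions of Lemmas~\ref{lem:basic}(a) and \ref{lem:prune} hold, and that the unused rows satisfy \eqref{eqn:RIP} at each of the times $0,\ldots,t$. These events decrease with $t$. They hold w.h.p., because the batches are drawn independently of $A$.

\begin{lemma}\label{lem:fresh}
Fix $\gamma>0$. There is $c_0>0$ such that the following holds on $\cE_t$ for large $n$. Given $\cF_t$, and given that $\tau^t$ has not been used before, the expectation of $|\Gamma^t\cap S^t|$ is at least $e^{-(\theta+\gamma/2)\ell}s_t$. If $\mu>1$ or $s_t\le c_0k$, it is at least $s_t/2$.
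\end{lemma}

\begin{proof}
Fix a small $\varepsilon>0$ and let $s=s_t\ge1$. Choose an $\cF_t$-measurable $\Psi\in\R^{\bar m\times n}$ with $\bar m\Psi^T\Psi=\bar A^T\bar A$, and denote its columns by $\psi_j$. Given the sequence of batches, multiplying $\bar A$ on the left by an orthogonal matrix preserves the law of $A$ and changes none of the variables that generate $\cF_t$. Conditionally, therefore, $A_{\tau^t}$ has the law of $\sqrt{\bar m}\,U^T\Psi$ with $U$ a Haar $\bar m\times b$ matrix. The scores are
\[
Z_j(U)=\bar m^2\norm{\psi_j^TUU^TR}^2,\qquad R=\Psi H,\qquad H=X^*-X^t.
\]
From now on only $U$ is random.

\emph{Step 1: the residual.} The matrix $H=\cP_{S^t}X^*-\cP_{\Lambda^t}E(\Omega^{t-1})$ has at most $2k$ nonzero rows. Since $S\setminus\Omega^{t-1}\subseteq S^t$, \eqref{eqn:LS} gives
\[
\norm{H-\cP_{S^t}X^*}_F=O(\delta\sqrt s),\qquad H^TH\preceq(1+2\delta)^2X^{*T}X^*.
\]
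Also $R^TR\preceq(1+\delta)H^TH$. Put $\nu=\norm{R}_F^2=O(s)$ and
\[
\phi=\sigma^{-1}\big(b\nu^2+b^2\norm{R^TR}_F^2\big)^{1/2}.
\]
By Lemma~\ref{lem:basic}(a), $\norm{H}^2$ and $\norm{R}^2$ are $O(k/r)$, and $\phi^2\sigma^2\le(1+o(1))(bk^2+b^2k+b^2k^2/L)$. Moreover $\norm{R^TR}_F^2\le\nu\norm{R}^2=O(sk/r)$. With $b=o(k)$ and \eqref{eqn:sigma}, this yields
\begin{equation}\label{eqn:phi}
\phi\le1+o(1),\qquad\phi^2=O(s/k).
\end{equation}
By \eqref{eqn:RIP}, $\norm{\cP_J(\Psi^TR-\cP_{S^t}X^*)}_F=O(\delta\sqrt s)$ whenever $|J|\le2k$. So only $O(\delta s)=o(s)$ rows of $\Psi^TR-\cP_{S^t}X^*$ have norm above $\sqrt\delta$. Call the other indices regular. For regular $j$, the vector $v_j=R^T\psi_j/\norm{\psi_j}$ satisfies $\norm{v_j}^2=\mathbf{1}_{\{j\in S^t\}}+o(1)$.

\emph{Step 2: one score.} Let $j$ be regular and $u=\psi_j/\norm{\psi_j}$. We can write
\[
UU^Tu=\beta u+\sqrt{\beta(1-\beta)}\,\frac{g}{\norm{g}},\qquad\beta=\frac{\chi_b^2}{\chi_b^2+\chi_{\bar m-b}^2},
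\]
where $g$ is standard Gaussian in $u^\perp$, and $g,\chi^2_b,\chi^2_{\bar m-b}$ are independent. Then
\[
Z_j=\norm{\psi_j}^2\,\bar m\beta\,\Big\lVert\sqrt{\bar m\beta}\,v_j+\frac{\sqrt{(1-\beta)\bar m}}{\norm{g}}R^Tg\Big\rVert^2.
\]
Write $\chi_b^2=b+Q'$ and $\norm{R^Tg}^2=\nu-\norm{v_j}^2+Q''$, so that $Q'$ and $Q''$ are independent centered quadratic forms. By \eqref{eqn:LM} and \eqref{eqn:rel}, w.o.p.
\[
|Q'|=O(\sqrt{b\ell}),\quad|Q''|=O(k\sqrt{\ell/r})=O(b),\quad|g^TRv_j|=O(\sqrt{\ell k/r})=O(b/\sqrt k).
\]
Up to factors $1+O(\sqrt{\ell/m})$, we may w.o.p.\ replace $\norm{\psi_j}^2$ by $1$, $\bar m\beta$ by $b+Q'$, and $(1-\beta)\bar m/\norm{g}^2$ by $1-b/\bar m$. These replacements change $Z_j$ by $O(bk\sqrt{\ell/m})=o(k\sqrt{b\ell})=o(h)$. The cross term of the square contributes $O(b^{5/2}/\sqrt k)=o(h)$, and $Q'Q''=o(h)$. Since $\nu Q'+bQ''=O(h)$ and $b/\bar m\to0$, we obtain w.o.p.
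\begin{equation}\label{eqn:expand}
Z_j=z_0+b^2\mathbf{1}_{\{j\in S^t\}}+(\nu Q'+bQ'')+o(h),\qquad z_0=(1-b/\bar m)\,b\nu.
\end{equation}
Here $\nu Q'+bQ''=Q_{N_j}$, where $N_j$ has the same nonzero eigenvalues as $\nu I_b\oplus b(R^TR-v_jv_j^T)$. Thus
\[
\norm{N_j}_F=(\phi+o(1))\sigma,\qquad\norm{N_j}=O(k+bk/r)=o(\sigma/\sqrt\ell).
\]

\emph{Step 3: few indices outside $S$ score high.} Let $z_i=z_0+(\phi+i\varepsilon)h$ for $i=1,2$. By \eqref{eqn:expand}, and by \eqref{eqn:LM} with $x=(1+\varepsilon/4)\ell$, a regular $j\notin S$ has $Z_j>z_1$ with probability $o(k/n)$. Let $\cA$ be the set of $U_0$ such that at most $k/2$ indices $j\notin S$ have $Z_j(U_0)>z_1$, and such that
\begin{equation}\label{eqn:U0}
\sqrt{\bar m}\,\norm{U_0^T\Psi_{\cdot,J}}\le C\sqrt{k\ell}\quad\mbox{for all }|J|\le2k.
\end{equation}
Markov's inequality and (P2) give $\PP(U\in\cA)\ge1/2$. By (P2) with $x=\ell^2$, w.o.p.\ some $U_0\in\cA$ has $\norm{U-U_0}_F\le C\ell/\sqrt{\bar m}$. Then $U$ also satisfies \eqref{eqn:U0}, with a larger constant.

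Suppose that at least $k$ indices $j\notin S$ have $Z_j(U)>z_2$. Among them there is a set $J$ of $\lceil k/2\rceil$ indices with $Z_j(U_0)\le z_1$. As $z_2=O(bk)$,
\[
\bar m\norm{\Psi_{\cdot,J}^T(UU^T-U_0U_0^T)R}_F\ge\sqrt{k/2}\,(\sqrt{z_2}-\sqrt{z_1})\ge c\,\varepsilon\, b^{3/2}.
\]
On the other hand, the left side is at most
\[
\bar m\norm{U-U_0}_F\big(\norm{\Psi_{\cdot,J}}\norm{U^TR}+\norm{\Psi_{\cdot,J}^TU_0}\norm{R}\big)=O\big(\ell\sqrt{k\ell}\,\norm{H}\big)=O(\ell b).
\]
This is a contradiction for large $n$. Hence w.o.p.\ fewer than $2k$ indices in total have a score above $z_2$, and all of them belong to $\Gamma^t$.

\emph{Step 4: missing indices.} By \eqref{eqn:expand} and Step 3, a regular $j\in S^t$ satisfies
\[
\PP(j\in\Gamma^t)\ge\PP\big(Q_{N_j}\ge(\phi+3\varepsilon-\mu)h\big)-n^{-2}.
\]
If $\phi\le\mu-4\varepsilon$, this tends to one by Chebyshev's inequality. By \eqref{eqn:phi}, this case applies when $\mu>1$ and when $s\le c_0k$, for small $\varepsilon$ and $c_0$. In the remaining case $\mu\le1$ and $\phi>\mu-4\varepsilon>0$. Put $y=1-\mu+4\varepsilon$. Since $\phi\le1+o(1)$, we have $(\phi+3\varepsilon-\mu)h\le2y\norm{N_j}_F\sqrt\ell$ for large $n$, and \eqref{eqn:MD} gives $\PP(j\in\Gamma^t)\ge e^{-(y^2+o(1))\ell}$. Choose $\varepsilon$ so that $y^2<\theta+\gamma/2$, and sum over the $(1-o(1))s$ regular indices of $S^t$.
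\end{proof}

\subsection{Exact Recovery}
\begin{theorem}[Recovery]\label{thm:upper}
Assume \eqref{eqn:hypU}.
\begin{enumerate}[(a)]
\item If $\mu>1$, then w.h.p.\ $X^t=X^*$ for all $t\ge17\log k$.
\item If $\mu\le1$ and $d\ge(n/k)^{\theta+\gamma}$ for a fixed $\gamma>0$, then w.h.p.\ $X^t=X^*$ for all $t\ge(n/k)^{\theta+\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=1/2$ in case (a) and $p=e^{-(\theta+\gamma/2)\ell}$ in case (b), and put $T=\lceil8p^{-1}\log k\rceil$. Then $T\le d/2$ for large $n$; in case (a) this follows from $d/\ell\to\infty$. For $t<T$ the batch $\tau^t$ is thus unused with conditional probability at least $1/2$.

We have $|S\setminus\Omega^t|=s_t-|\Gamma^t\cap S^t|$. If $\mu>1$ or $s_t\le c_0k$, Lemmas~\ref{lem:prune} and \ref{lem:fresh} give $\E[s_{t+1}\mid\cF_t]\le(3/4+C\delta^2)s_t$ on $\cE_t$. Otherwise they give the bound $(1-p/2)s_t+C\ell b/d$, and $\ell b/d=o(ps_t)$. In all cases
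\[
\E[s_{t+1}\mathbf{1}_{\cE_{t+1}}]\le\E[s_{t+1}\mathbf{1}_{\cE_t}]\le(1-p/4)\,\E[s_t\mathbf{1}_{\cE_t}].
\]
Therefore $\E[s_T\mathbf{1}_{\cE_T}]\le ke^{-pT/4}\le1/k$, and w.h.p.\ $\Lambda^T=S$. Whenever $\Lambda^t=S$, we have $B^t=X^*$, so that $X^{t+1}=X^*$ and $\Lambda^{t+1}=S$.
\end{proof}

\section{Stagnation Analysis}\label{sec:stag}
In this section the \emph{schedule} $\tau^0,\ldots,\tau^{T-1}$ is any fixed sequence of batches, with repetitions allowed. The estimates are uniform in the schedule. By conditioning, they cover uniform sampling and every other sampling rule that is independent of the data.

We say that the run \emph{stagnates} if $\Gamma^0\cup\cdots\cup\Gamma^{T-1}$ contains fewer than $q$ indices of $S$. For any $L\ge1$, (P1) and a union bound show that w.o.p.\ $\norm{X^*}_F^2=(1+o(1))k$, while any $q$ rows of $X^*$ have total squared norm $O(q\ell)=o(k)$. On this event, stagnation implies
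\begin{equation}\label{eqn:err}
\norm{X^t-X^*}_F\ge(1-o(1))\norm{X^*}_F\quad\mbox{for all }t\le T.
\end{equation}

\subsection{Undiscovered Columns}
Fix $\varepsilon\in(0,1/4)$. For a positive semidefinite $b\times b$ matrix $M\ne0$, define $z(M)$ by
\[
\PP\big(g^TMg>z(M)\big)=e^{-(1-\varepsilon)\ell},\qquad g\sim N(0,I_b).
\]

\begin{lemma}\label{lem:thr}
W.o.p., for every batch $\tau$ and every state $\Omega\not\supseteq S$, at least $2k$ indices have a score above $z(M_\tau(\Omega))$.
\end{lemma}

\begin{proof}
Fix $\tau$ and $\Omega$. Almost surely $X^*-X(\Omega)$ is nonzero with at most $2k$ nonzero rows, so the residual $Y-AX(\Omega)$ is nonzero. Its law is invariant under left rotations, and hence $M_\tau(\Omega)\ne0$ almost surely. The columns of $A$ outside $S\cup\Omega$ are independent of $M_\tau(\Omega)$. The number of them with a score above $z(M_\tau(\Omega))$ is therefore binomial with mean at least $ke^{\varepsilon\ell}/2$. It is below $2k$ with probability at most $\exp(-ke^{\varepsilon\ell}/16)$. Take a union bound over the at most $de^{3k\ell}$ pairs $(\tau,\Omega)$.
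\end{proof}

For $\Phi\subseteq S$, let $\cG_\Phi$ be the $\sigma$-field generated by $Y$, $X^{*T}X^*$, $X^*_\Phi$ and the columns of $A$ with indices in $S^c\cup\Phi$. It increases with $\Phi$.

\begin{lemma}\label{lem:hidden}
Let $|\Phi|<q$ and $j\in S\setminus\Phi$, and let $\tau$ be a batch. There is a $\cG_\Phi$-measurable symmetric matrix $V=V_{\Phi,\tau}$ such that, given $\cG_\Phi$, the vector $A_{\tau,j}$ has the law of $\sqrt\alpha\,\hat a$, where
\begin{enumerate}[(a)]
\item $\alpha$ and $\omega$ are random scalars, equal to $1+O(\sqrt{\ell/k})$ with overwhelming conditional probability;
\item given $\omega$, the vector $\hat a$ has the law $N(0,\omega I+V)$.
\end{enumerate}
Moreover, w.o.p.\ all the matrices $V_{\Phi,\tau}$ satisfy
\begin{equation}\label{eqn:V}
\norm{V}=o(1),\qquad|\Tr V|=O(\sqrt b),\qquad\norm{V}_F=O(1+b\sqrt r/k).
\end{equation}
\end{lemma}

\begin{proof}
Let $J=S\setminus\Phi$, $k'=|J|$ and $r'=\min\{k',L\}$. Write $X^*_J=U\Sigma$, where $\Sigma\in\R^{r'\times L}$ has full row rank and is a function of $X_J^{*T}X_J^*$, and $U$ is an independent Haar $k'\times r'$ matrix. Put $G=A_{\cdot,J}U$, so that $Y=G\Sigma+A_{\cdot,\Phi}X^*_\Phi$. Then $\cG_\Phi$ is generated by $G$, $\Sigma$ and variables independent of $(A_{\cdot,J},X_J^*)$.

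Given $(U,\Sigma)$, the matrix $G$ is standard Gaussian and independent of $A_{\cdot,J}(I-UU^T)$. In particular $G$ is independent of $(U,\Sigma)$. If $u^T$ is the row of $U$ that corresponds to $j$, then
\[
A_{\tau,j}=G_\tau u+\sqrt{1-\norm{u}^2}\,g
\]
with an independent standard Gaussian $g\in\R^b$. Represent $u$ as $g_1/(\norm{g_1}^2+\norm{g_2}^2)^{1/2}$ with independent standard Gaussian $g_1\in\R^{r'}$ and $g_2\in\R^{k'-r'}$. Claims (a) and (b) follow with
\[
\hat a=\frac{G_\tau g_1+\norm{g_2}g}{\sqrt{k'}},\quad
\alpha=\frac{k'}{\norm{g_1}^2+\norm{g_2}^2},\quad
\omega=\frac{r'+\norm{g_2}^2}{k'},\quad
V=\frac{G_\tau G_\tau^T-r'I}{k'}.
\]

There are $e^{O(k/\ell^3)}$ pairs $(\Phi,\tau)$, so we may use (P1)--(P3) with $x=k/\ell^2$. The first two bounds in \eqref{eqn:V} follow from (P1) and \eqref{eqn:LM}. For the third, note that $\E\norm{G_\tau G_\tau^T-r'I}_F^2=b(b+1)r'$. The set of $G_0$ with $\norm{G_0}\le3\sqrt k$ and $\norm{G_0G_0^T-r'I}_F\le3b\sqrt r$ thus has probability at least $1/2$. By (P2), w.o.p.\ every $G_\tau$ is within Frobenius distance $\sqrt k$ of this set, and then $\norm{G_\tau G_\tau^T-r'I}_F\le3b\sqrt r+7k$.
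\end{proof}

We cannot condition on the actual run, since it also reveals that certain columns were \emph{not} proposed. We use auxiliary runs instead. A \emph{list} consists of $q$ distinct indices $j_i\in S$ with times $t_i\in\{0,\ldots,T-1\}$, ordered by time and then by index. The number of lists is
\begin{equation}\label{eqn:count}
\binom kqT^q\le(e\ell^4T)^q.
\end{equation}
The \emph{restricted run} of a list is Algorithm~\ref{alg} with $\Gamma^t$ chosen only among the indices in $S^c\cup\{j_i:t_i\le t\}$. Let $\Omega_i$ be the state in which this run enters iteration $t_i$. Put $\Phi_i=\{j_1,\ldots,j_i\}$ and $\cG_i=\cG_{\Phi_i}$, and with $\tau=\tau^{t_i}$ put
\[
a_i=A_{\tau,j_i},\quad M_i=M_\tau(\Omega_i),\quad D_i=M_i-M_\tau(\emptyset),\quad V_i=V_{\Phi_{i-1},\tau}.
\]
Before iteration $t_i$, the restricted run reads only $Y$ and the columns in $S^c\cup\Phi_{i-1}$. Hence $|\Omega_i\cap S|<q$, and $M_i,D_i,V_i$ are $\cG_{i-1}$-measurable. The vector $a_i$ is $\cG_i$-measurable.

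\begin{lemma}\label{lem:list}
Suppose that the conclusion of Lemma~\ref{lem:thr} holds and that the run does not stagnate. Then some list satisfies $a_i^TM_ia_i>z(M_i)$ for $i=1,\ldots,q$.
\end{lemma}

\begin{proof}
Take the first $q$ indices of $S$ to be proposed, each with the time of its first proposal. For $t<t_q$, the set $\Gamma^t$ of the actual run is contained in the set allowed to the restricted run. By induction, the two runs enter each iteration $t\le t_q$ in the same state. The index $j_i$ has one of the $2k$ largest scores at time $t_i$, so its score exceeds $z(M_i)$.
\end{proof}

\subsection{Uninformative Batches}
We first treat batches for which an undiscovered column is nearly indistinguishable from a column outside $S$. No assumption on $L$ or $m$ beyond Assumption~\ref{ass} is needed.

\begin{theorem}[Uninformative batches]\label{thm:blind}
Let $b\sqrt r=o(k\sqrt\ell)$ and fix $\gamma\in(0,1)$. For every schedule of length $T\le(n/k)^{1-\gamma}$, the run stagnates w.h.p.
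\end{theorem}

\begin{proof}
Take $\varepsilon=\gamma/4$. Fix a list, and let $\mathcal{B}_i\in\cG_i$ be the event that $V_i$ satisfies \eqref{eqn:V} and $a_i^TM_ia_i>z(M_i)$. Condition on $\cG_{i-1}$, assume that $V_i$ satisfies \eqref{eqn:V}, and apply Lemma~\ref{lem:hidden}. Except with probability $n^{-2}$, we have $\alpha\le\alpha_0:=1+C\sqrt{\ell/k}$ and $|\omega-1|\le C\sqrt{\ell/k}$. As $M_i\succeq0$, replacing $\alpha$ by $\alpha_0$ then only increases the score. Given such an $\omega$, the vector $\sqrt{\alpha_0}\,\hat a$ has the law $N(0,I+V')$, where
\[
\norm{V'}=o(1),\qquad\norm{V'}_F=O\big(\sqrt{b\ell/k}+1+b\sqrt r/k\big)=o(\sqrt\ell).
\]
Let $f$ be the density of this law with respect to $N(0,I)$, and let $\zeta=1/\varepsilon$. With the product taken over the eigenvalues $v$ of $V'$,
\[
\E f(g)^\zeta=\prod_v(1+v)^{-(\zeta-1)/2}\big(1-(\zeta-1)v\big)^{-1/2}\le e^{C\zeta^2\norm{V'}_F^2}=e^{o(\ell)}.
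\]
H\"older's inequality and the definition of $z(M_i)$ give
\[
\PP(\mathcal{B}_i\mid\cG_{i-1})\le e^{-(1-\varepsilon)^2\ell+o(\ell)}+n^{-2}\le e^{-(1-3\varepsilon)\ell}.
\]
By \eqref{eqn:count}, the probability that $\mathcal{B}_1,\ldots,\mathcal{B}_q$ all occur for some list is at most $(e\ell^4e^{-\gamma\ell/4})^q\to0$. Lemmas~\ref{lem:thr}--\ref{lem:list} complete the proof.
\end{proof}

\subsection{Subcritical Batches}
We now assume that
\begin{equation}\label{eqn:hypL}
L/\ell\to\infty,\qquad m/(k\ell^3)\to\infty,\qquad\mu_n\to\mu\in[0,1),\qquad k\sqrt{\ell/r}=O(b).
\end{equation}
By \eqref{eqn:sigma}, the last condition is automatic if $\mu>0$. The next lemma shows that the scoring matrices hardly change until $q$ indices of $S$ have been found.

\begin{lemma}\label{lem:pert}
Assume \eqref{eqn:hypL}. W.o.p., for every batch $\tau$ and every state with $|\Omega\cap S|<q$, the matrix $D=M_\tau(\Omega)-M_\tau(\emptyset)$ satisfies
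\begin{equation}\label{eqn:D}
\norm{D}_F=o(h/\ell),\qquad|\langle D,V\rangle|=o(h)\quad\mbox{for all $V$ that satisfy \eqref{eqn:V}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\delta+\ell^{-3/2}=o(1/\ell)$ and $\hat X=X(\Omega)$. By \eqref{eqn:LS} and Lemma~\ref{lem:basic}(a), w.o.p.\ all these states satisfy $\norm{\hat X}_F=O(\eta\sqrt k)$ and $\norm{\hat X}=O(1+\eta\sqrt{k/r})$. We have $D=mN_{\tau,\tau}$, where
\[
N=\frac1mA\big(\hat X\hat X^T-X^*\hat X^T-\hat XX^{*T}\big)A^T.
\]
The middle factor is supported on a principal block of size at most $2k$. So $N$ has rank at most $2k$, and \eqref{eqn:RIP} gives
\begin{equation}\label{eqn:N}
\norm{N}_*=O(\eta k),\qquad\norm{N}_F=O(\eta k/\sqrt r),\qquad\norm{N}=O(\sqrt{k/r}+\eta k/r).
\end{equation}

Fix $\Omega$ and $\tau$. Since $\hat X$ depends on $A$ only through $A^TA$, the law of $N$ is invariant under orthogonal conjugation. Thus the pair formed by $D$ and the spectrum of $N$ keeps its law if $D$ is replaced by $mU^TNU$, with an independent Haar $m\times b$ matrix $U$. Condition on $N$, let $\lambda=\Tr N$, and let $P$ be the projection onto the range of $N$. Each entry of $mU^TNU-\lambda I$ has second moment at most $2\norm{N}_F^2$. Hence the set of $U_0$ with
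\[
\norm{mU_0^TNU_0-\lambda I}_F\le3b\norm{N}_F,\qquad\norm{PU_0}\le C\sqrt{k/m}
\]
has probability at least $1/2$. By (P2), except with probability $2e^{-4k\ell}$, it contains some $U_0$ with $\norm{U-U_0}_F\le C\sqrt{k\ell/m}$. Then
\[
m\norm{U^TNU-U_0^TNU_0}_F\le m\norm{N}\big(2\norm{PU_0}\norm{U-U_0}_F+\norm{U-U_0}_F^2\big)\le Ck\ell\norm{N}.
\]
A union bound shows that w.o.p.\ $\norm{D-\lambda I}_F\le C(b\norm{N}_F+k\ell\norm{N})$ for all $\Omega$ and $\tau$. Inserting \eqref{eqn:N} and using $k\sqrt{\ell/r}=O(b)$, we get
\[
|\lambda|=O(\eta k),\qquad\norm{D-\lambda I}_F=O\big(\eta\sqrt\ell\,bk/\sqrt r+k\ell\sqrt{k/r}\big).
\]

For large $n$ we have $h\ge b^2$ and $h\ge k\sqrt b$, and therefore $h\ge bk^{2/3}$. Together with \eqref{eqn:sigma}, this gives
\[
\norm{D}_F\le|\lambda|\sqrt b+\norm{D-\lambda I}_F=O(\eta h+b\sqrt{k\ell})=o(h/\ell).
\]
Finally, \eqref{eqn:V} and \eqref{eqn:hypL} imply $\norm{V}_F=O(b\sqrt r/k)$, so that
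\[
|\langle D,V\rangle|\le|\lambda||\Tr V|+\norm{D-\lambda I}_F\norm{V}_F=O\big(\eta k\sqrt b+\eta\sqrt\ell\,b^2+\ell b\sqrt k\big)=o(h).\qedhere
\]
\end{proof}

\begin{theorem}[Subcritical batches]\label{thm:lower}
Assume \eqref{eqn:hypL}, and fix $K\ge1$ and $\gamma\in(0,\theta)$. For every schedule of length $T\le n^K$ that uses at most $(n/k)^{\theta-\gamma}$ distinct batches, the run stagnates w.h.p.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1/4)$ with $3\varepsilon<1-\mu$ and $(1-\mu-3\varepsilon)^2>\theta-\gamma/2$. We separate the indices that already score high in the initial state from those that would need help from a change of state.

\emph{Step 1: initial scores.} Call $j\in S$ easy if some batch $\tau$ of the schedule has
\begin{equation}\label{eqn:easy}
A_{\tau,j}^TM_\tau(\emptyset)A_{\tau,j}\ge\Tr M_\tau(\emptyset)+(1-2\varepsilon)h.
\end{equation}
In \eqref{eqn:first}, write $\chi_b^2=b(1+\xi_1)$ and $\chi_L^2=L(1+\xi_2)$. W.o.p.\ $|\xi_1|+|\xi_2|=O(h/(bk))=o(1)$ and $\chi_b^2+\chi_{k-1}^2=k+b+O(\sqrt{k\ell})$. Since $b\sqrt{k\ell}=o(h)$, the left side of \eqref{eqn:easy} equals
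\[
bk+b^2+bk(\xi_1+\xi_2)+o(h).
\]
Here $bk(\xi_1+\xi_2)=Q_N$ with $N=kI_b\oplus(bk/L)I_L$, so $\norm{N}_F=\sigma$ and $\norm{N}=o(\sigma/\sqrt\ell)$. By Lemma~\ref{lem:basic}(b) and \eqref{eqn:MD}, a fixed pair $(j,\tau)$ satisfies \eqref{eqn:easy} with probability at most
\[
\PP\big(Q_N\ge(1-\mu-3\varepsilon)h\big)+n^{-2}\le e^{-(\theta-\gamma/2)\ell}.
\]
The expected number of easy indices is at most $ke^{-\gamma\ell/2}=o(q)$. So w.h.p.\ there are at most $q/2$ of them.

\emph{Step 2: a necessary condition for progress.} Assume this bound and the conclusions of Lemmas~\ref{lem:basic}, \ref{lem:thr}, \ref{lem:hidden} and \ref{lem:pert}, with their implied constants now fixed. Since $h/\ell=2\sigma/\sqrt\ell$, every $M_i$ of every list has $\norm{M_i}_F=(1+o(1))\sigma$ and $\norm{M_i}=o(\sigma/\sqrt\ell)$. As $(1-\varepsilon)^2<1-\varepsilon$, \eqref{eqn:MD} gives
\[
z(M_i)\ge\Tr M_i+(1-\varepsilon)h.
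\]
If the run does not stagnate, take the list from Lemma~\ref{lem:list}. For each $i$ such that $j_i$ is not easy, subtracting the initial score gives
\begin{equation}\label{eqn:dyn}
a_i^TD_ia_i-\Tr D_i\ge\varepsilon h.
\end{equation}
For any list, let $\mathcal{B}_i\in\cG_i$ be the event that $V_i$ satisfies \eqref{eqn:V}, $D_i$ satisfies \eqref{eqn:D}, and \eqref{eqn:dyn} holds. It remains to show that w.h.p.\ no list has $q/2$ of these events.

\emph{Step 3: counting.} Fix a list. The first two conditions in $\mathcal{B}_i$ are $\cG_{i-1}$-measurable. Suppose that they hold, and condition on $\cG_{i-1}$. By Lemma~\ref{lem:hidden} and \eqref{eqn:LM}, w.o.p.
\[
a_i^TD_ia_i=\alpha\big(\omega\Tr D_i+\langle D_i,V_i\rangle+O(\ell\norm{D_i}_F)\big)=\Tr D_i+o(h).
\]
Here we used $|\alpha\omega-1||\Tr D_i|=O(\sqrt{b\ell/k}\,\norm{D_i}_F)=o(h)$. Hence $\PP(\mathcal{B}_i\mid\cG_{i-1})\le n^{-2K-2}$ for large $n$. By \eqref{eqn:count}, the probability that some list has at least $q/2$ of the events $\mathcal{B}_i$ is at most
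\[
(e\ell^4n^K)^q\,2^q\,n^{-(K+1)q}=(2e\ell^4/n)^q\longrightarrow0.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} Under \eqref{eqn:hypL}, the restricted isometry constant of $A/\sqrt m$ tends to zero, so the full gradient algorithm recovers every $k$-row sparse matrix \cite{blanchard}. The failure in Theorem~\ref{thm:lower} is caused by batching alone. Visiting the same batches again does not repair it, because a batch keeps proposing nearly the same part of $S$.

\section{Joint and Concatenated Recovery}\label{sec:comp}
We return to uniform sampling, and let $T^*$ be the first $t$ with $X^t=X^*$.

\begin{corollary}[BMStoGradMP]\label{cor:joint}
Let $L/\ell\to\infty$, $m/(k\ell^3)\to\infty$ and $\mu_n\to\mu\in[0,\infty]$, and fix $\gamma>0$.
\begin{enumerate}[(a)]
\item W.h.p.\ $T^*\ge(n/k)^{\theta-\gamma}$.
\item If $\mu>1$, or if $\mu>0$ and $d\ge(n/k)^{\theta+\gamma}$, then $\log T^*/\log(n/k)\to\theta$ in probability.
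\item If $0<\mu<1$ and $d\le(n/k)^{\theta-\gamma}$, then for every fixed $K$, w.h.p.\ $T^*>n^K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is trivial if $\gamma\ge\theta$. Otherwise $\mu<1$, and every subsequence has a further subsequence on which $b\sqrt r/(k\sqrt\ell)$ either tends to zero or is bounded away from zero. Apply Theorem~\ref{thm:blind} in the first case. In the second apply Theorem~\ref{thm:lower}, noting that $T$ iterations use at most $T$ batches. Part (b) follows from (a) and Theorem~\ref{thm:upper}, used with arbitrarily small $\gamma$. Part (c) is Theorem~\ref{thm:lower}.
\end{proof}

\noindent\textbf{Remark.} The ratio $\mu_n/b$ increases with $b$. Hence $b\ge(1+\varepsilon)b^*$ gives recovery in $O(\log k)$ iterations, while $b\le(1-\varepsilon)b^*$ forces at least $(n/k)^{\varepsilon^2-o(1)}$ iterations. For $0<\mu<1$, the corollary also locates the number of measurements needed for recovery in polynomial time at $m=b\,(n/k)^{\theta+o(1)}$.

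\begin{corollary}[BCStoGradMP]\label{cor:conc}
Fix $\gamma\in(0,1)$. For every $L\ge1$, w.h.p.\ the output $\widehat X$ of BCStoGradMP after at most $(n/k)^{1-\gamma}$ iterations per column satisfies
\[
\norm{\widehat X-X^*}_F\ge(1-o(1))\norm{X^*}_F.
\]
\end{corollary}

\begin{proof}
After rescaling, each column is an instance of Assumption~\ref{ass} with one measurement vector. For it $r=1$ and $b=o(k\sqrt\ell)$. By Theorem~\ref{thm:blind} and \eqref{eqn:err}, each column has squared error at least $(1-o(1))k/L$ with probability $1-o(1)$. By Markov's inequality, w.h.p.\ this holds for all but $o(L)$ columns. Since $\norm{X^*}_F^2=(1+o(1))k$, the claim follows.
\end{proof}

\noindent\textbf{Remark.} One iteration of BMStoGradMP and one iteration on every column of BCStoGradMP both spend $O(nbL)$ operations on gradients. Take, for instance, $L=k$, $m\sim k\log^2n$ and $b\sim2(k^2\ell)^{1/3}$, so that $\mu=\sqrt2$. The joint algorithm is exact after $O(\log k)$ iterations. The concatenated algorithm still has relative error at least $1-o(1)$ after $(n/k)^{0.99}$ iterations.

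\section{Conclusions}\label{sec:con}
We have determined how far joint sparsity reduces the batch size of stochastic gradient matching pursuit on Gaussian data. The critical size is given by \eqref{eqn:bstar}. It is $o(k)$ as soon as $L\gg\log n$, and it stops decreasing at $(4k^2\log(n/k))^{1/3}$. Below it, one exponent governs both the number of iterations and the number of distinct batches that the algorithm needs. The speedup over the concatenated algorithm, which was observed in \cite{qin}, is polynomial above the critical size. In view of \cite{fengler}, the saturation is a property of ranking unnormalized row norms and not a limit on the information in a batch.

Our results are asymptotic and concern noiseless data. We have proved no matching upper bound when $\mu=0$, and we have not located the threshold when $L=O(\log n)$. We expect that the condition $m\gg k\ell^3$ in Theorem~\ref{thm:lower} can be weakened.

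\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The bounds on the rows, on $\norm{X^*}$ and on $\norm{X_\Phi^*}$ follow from (P1), with union bounds over the $k$ rows and over the at most $k^q$ sets of size $q$. Let $\norm{X}_4=\norm{X^TX}_F^{1/2}$ be the Schatten $4$-norm. It is $1$-Lipschitz for the Frobenius norm, and
\[
\E\norm{X^*}_4^4=k+k(k+1)/L.
\]
By (P1), w.o.p.\ $\norm{X^*}_4$ is within $O(\sqrt{\ell/L})=o(1)$ of the fourth root of this number.

(b) Condition on an $X^*$ that satisfies (a) and $\norm{X^*}_F^2=k+O(\sqrt{k\ell/L})$, which holds w.o.p. Put $\Sigma=X_S^*X_S^{*T}$, so that $M=Y_\tau Y_\tau^T=A_{\tau,S}\Sigma A_{\tau,S}^T$. By \eqref{eqn:LM} and \eqref{eqn:sigma}, w.o.p.
\[
\Tr M=bk+O\big(b\sqrt{k\ell/L}+k\sqrt{b\ell/r}+k\ell/r\big)=bk+o(h).
\]
Next,
\[
\E\norm{Y_\tau}_4^4=b(\Tr\Sigma)^2+b(b+1)\norm{\Sigma}_F^2=(1+o(1))\sigma^2.
\]
Both $\norm{Y_\tau}_4$ and $\norm{Y_\tau}$ are $\norm{X^*}$-Lipschitz functions of $A_{\tau,S}$. W.o.p.\ they deviate from their means by $O(\sqrt{k\ell/r})=o(\sqrt k)$. Since $\sigma\ge k$, this proves $\norm{M}_F=\norm{Y_\tau}_4^2=(1+o(1))\sigma$. Finally, (P1) and \eqref{eqn:sigma} give
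\[
\norm{M}=\norm{Y_\tau}^2=O(bk/r+k)=O\big(\sigma/\sqrt r+\sigma/\sqrt b\big)=o(\sigma/\sqrt\ell).\qedhere
\]
\end{proof}

\end{document}
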